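# Smooth Strongly Convex Losses Can Trap Gradient Flow on Multi-layer Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether random initialization is enough for gradient flow to minimize $f(W_1\cdots W_L)$ when $f$ is strongly convex with a Lipschitz gradient. Take input and output dimensions $n,m\ge2$ and a common hidden width $h\ge\min\{n,m\}$, so that every local minimum is global. We prove that almost every initialization succeeds for every such $f$ if and only if $L=2$ and $h\ge n+m-1$. In all other cases, some loss sends an open set of initializations to suboptimal saddle points, under gradient flow and under gradient descent with every small step size.

When $h=m<n$ and the initialization has a density, the failure probability can be made at least the probability that all imbalance matrices are positive definite, minus any $\varepsilon>0$. The latter probability is close to one for two Gaussian layers of equal variance with $n\gg m$, and at any depth for Gaussian layers with rapidly decreasing variances. These losses are not $C^2$ and may be ill-conditioned. For $L\ge3$ square layers of size at least $L+2$, an arbitrarily small $C^{L-1}$ perturbation of the square loss already traps an open set. The proofs embed a periodic feedback controller in the Hessian of a convex function.

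## 1. Introduction

Linear networks are the standard test case for explanations of why gradient methods succeed on non-convex training problems. Two kinds of explanation have been offered.

*Landscape-based* arguments combine two facts. With a convex differentiable loss and no bottleneck, all local minima are global (Laurent & von Brecht, 2018). For $C^2$ objectives, random initialization almost surely avoids strict saddles (Lee et al., 2016; Panageas & Piliouras, 2017). Deep networks also have non-strict saddles, some classes of which are treated by Achour et al. (2025). Chitour et al. (2018) conjectured almost-sure global convergence for the square loss at every depth. They and Bah et al. (2022) proved it for two layers.

*Trajectory-based* arguments control the weights throughout training. They cover wide networks (Du & Hu, 2019; Chizat et al., 2024; Zhang & Peyré, 2026) and regularized four-layer factorization (Luo et al., 2025). Min et al. (2023) treat general smooth strongly convex losses, and bound the rate through the conserved *imbalance matrices*. They conjecture that their three-layer bound is positive for most random initializations. Al Mamun et al. (2027) confirm this with high probability for several wide Gaussian schemes, and show that the bound can vanish on an open set. For imbalances with one sign change, they also show that a zero bound permits a stalled network. A random initialization never hits that single network.

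This leaves open whether a zero bound signals a real danger, or only a limitation of the method.

**Our contribution**: We show that the danger is real. Throughout, $n,m\ge2$, the hidden layers have a common width $h\ge\min\{n,m\}$, and the loss is fixed before the initialization is drawn.

- We determine the architectures on which every smooth strongly convex loss is minimized almost surely. They are those with $L=2$ and $h\ge n+m-1$. From depth three on, no width suffices (Theorem 1).
- For $h=m<n$ and any initialization law with a density, one loss traps the initializations with positive definite imbalances, apart from a set of arbitrarily small probability (Theorem 2).
- For $L\ge3$ and $n=m=h\ge L+2$, a loss arbitrarily $C^{L-1}$-close to the square loss traps an open set (Theorem 3).

Our losses are specially constructed and are not analytic. The results therefore do not contradict the conjecture for the square loss.

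**Notations**: We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $[x]_+=\max\{x,0\}$. The weights are $\theta=(W_1,\dots,W_L)$ with $L\ge2$, and $W=W_1\cdots W_L\in\mathbb R^{n\times m}$. Positive constants $c,C$ may change from line to line.

## 2. Overview of the Analysis

We study the flow $\dot\theta=-\nabla\mathcal L(\theta)$, where $\mathcal L(\theta)=f(W)$, under the assumption of Min et al. (2023).

**Assumption 1.** *$f$ is $\mu$-strongly convex and $\nabla f$ is $K$-Lipschitz.*

The imbalance matrices $D_l=W_l^TW_l-W_{l+1}W_{l+1}^T$ are constant along the flow. The product obeys $\dot W=-\mathcal T\nabla f(W)$, where $\mathcal T$ is the Jacobian of $\theta\mapsto W$ times its adjoint. Theorem 1 and Corollary 2 of Min et al. (2023) give exponential convergence when

$$L=2\text{ and }[\lambda_n(D_1)]_++[\lambda_m(-D_1)]_+>0,\tag{1}$$

and also when $h=n$ and every $D_l\succ0$. Here $\lambda_i$ is the $i$-th largest eigenvalue.

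**Definition 1.** *An initialization is **trapped** if its trajectory converges and the limiting product does not minimize $f$.*

Since all local minima are global, such a limit is a saddle point.

### 2.1. The Loss as a Feedback Law

Separate the last row of $W_1$ and the last column of $W_L$:

$$W_1=\begin{bmatrix}A\\p^T\end{bmatrix},\quad W_L=\begin{bmatrix}B&q\end{bmatrix},\quad W=\begin{bmatrix}AMB&AMq\\p^TMB&p^TMq\end{bmatrix}=:\begin{bmatrix}X&y_1\\y_2^T&w\end{bmatrix}.$$

Here $M=W_2\cdots W_{L-1}$, with $M=I$ if $L=2$. Let $\xi=(p,q)$ and $y=(y_1,y_2)$, and let $\vartheta$ collect the other weights. Then

$$y=J(\vartheta)\xi,\qquad w=\tfrac12\xi^TH(\vartheta)\xi,\qquad H=\begin{bmatrix}0&M\\M^T&0\end{bmatrix}.$$

We write $\mathcal T'$ for the operator $\mathcal T$ of the smaller network $\vartheta\mapsto X$.

A loss of the form $w+\frac12y^T\Gamma y$ gives $\dot\xi=-(H+J^T\Gamma J)\xi$. The matrix $H$ is indefinite and drives the escape from the saddle. The curvature $\Gamma$ acts as a feedback gain. If $\Gamma$ depends on $X$, the convergence of $X$ serves as a clock, and the gain varies in time.

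**Key challenge**: Convexity restricts us to gains $\Gamma\succeq0$, which can only damp the visible outputs $y$. The escape directions may lie in $\ker J$, and then no constant gain removes them. We must stabilize all of these hidden directions, at any width, using only the timing of the damping.

## 3. Lessons from the Linearized Dynamics

Let $H$ be any symmetric matrix and $J$ a linear map onto $\mathbb R^k$, with $k\ge2$. Let $\mathcal I\subset(0,\infty)$ be a compact interval.

**Definition 2.** *A **gain** is a smooth periodic function $\Gamma(\phi)\succeq0$. It **stabilizes** a family of pairs $(H,J)$ at speeds in $\mathcal I$ if there are $C_0,\beta>0$ such that all solutions of*

$$\dot\xi=-(H+J^T\Gamma(\phi(t))J)\xi,\qquad\dot\phi(t)\in\mathcal I,\tag{2}$$

*satisfy $|\xi(t)|\le C_0e^{-\beta(t-s)}|\xi(s)|$ for $t\ge s$.*

Stabilization by time-varying output feedback is the problem of Brockett (1999), studied by Leonov (2002) and Moreau & Aeyels (2004). We need a version with symmetric positive semi-definite gains.

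A *schedule* is a finite list of durations $\tau_i>0$ and matrices $\Gamma_i\succeq0$. Its *transition matrices* are the ordered products of $\exp(-t_i(H+J^T\Gamma_iJ))$ with $\tau_i/t_i\in\mathcal I$. Let $P_0$ be the orthogonal projection onto $\mathcal N=\ker J$. For $y\ne0$, let $v(y)\in\mathcal N^\perp$ be the unit vector that $J$ maps to a positive multiple of $y$. Put $P_y=P_0+v(y)v(y)^T$.

**Lemma 1.** *Schedules approximate each of the following matrices arbitrarily well, uniformly over compact families of pairs and over speeds in $\mathcal I$:*

1. *the projection $P_0$;*
2. *$P_0+v(y')v(y)^T$, for any nonzero $y,y'$;*
3. *$\exp(-tP_yHP_y)P_y$, where $t$ is the time taken by a prescribed duration $\tau$.*

The second item drags a vector along by repeated projections, as in the quantum Zeno effect (Aharonov & Vardi, 1980).

Write $\xi=x+av$, with $x\in\mathcal N$ and a unit vector $v\in\mathcal N^\perp$. Lemma 1 lets us reset $a$ to zero, change $v$ while keeping $(x,a)$, and run

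$$\dot x=-H_{\mathcal N}x-a\kappa_v,\qquad\dot a=-\kappa_v^Tx-\eta_va.\tag{3}$$

Here $H_{\mathcal N}=P_0H|_{\mathcal N}$, $\kappa_v=P_0Hv$ and $\eta_v=v^THv$. In particular, damping alone can reverse the sign of $a$.

The mechanism is now visible. Let the hidden state $x$ leak into $a$, amplify $a$ in a direction with $\eta_v<0$, and feed it back with the opposite sign. One unstable direction of the saddle then suppresses the others.

**Lemma 2.** *Suppose that $\mathcal N$ contains no eigenvector of $H$, and that either*

1. *$\min_v\eta_v<\lambda_{\min}(H_{\mathcal N})$, or*
2. *$H^2=I$ and $\min_v\eta_v<0$.*

*Then some gain stabilizes $(H,J)$ at speeds in a neighborhood of $1$.*

**Lemma 3.** *Let $h=m<n$. Let $\Theta$ be a compact set of weights $\vartheta$ at which $M$ and the top $m\times m$ block of $A$ are invertible, and the first column of $X$ is a positive multiple of $e_1$. For every $\mathcal I$, one gain stabilizes all pairs $(H(\vartheta),J(\vartheta))$ with $\vartheta\in\Theta$.*

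We next turn a gain into a loss. Fix a matrix $X^\circ$ and a positive definite operator $Q$, and put $\rho=\langle X-X^\circ,Q(X-X^\circ)\rangle^{1/2}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $1$ and to $1$ above $2$. For $\omega>0$ and $0<\delta<1$, define

$$f(W)=w+\frac\omega2\left(\rho^2+|y|^2+w^2\right)+\frac12\,\chi\!\left(\frac{\log(|y|/\rho)}{\log\delta}\right)y^T\,\Gamma\!\left(-\frac{\log\rho}{\omega}\right)y.\tag{4}$$

The last term is zero if $\rho=0$ or $y=0$. The matrix $W^\circ=\operatorname{diag}(X^\circ,0)$ is not a minimizer, because $\partial_wf(W^\circ)=1$.

**Proposition 1.** *Let $\Theta$ be a nonempty compact set of weights $\vartheta$ with $X=X^\circ$. Suppose that $\Gamma$ stabilizes the corresponding pairs at speeds in $\mathcal I$, and that on $\Theta$ the eigenvalues of $Q\mathcal T'$ lie in the interior of $\mathcal I$. For suitable $\omega,\delta,\delta'>0$, the loss (4) satisfies Assumption 1, and trajectories starting in the nonempty open set*

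$$\mathcal O=\{\operatorname{dist}(\vartheta,\Theta)<\delta',\ |\xi|<\delta'\rho\}$$

*satisfy*

$$\dot\rho\le-c\rho,\quad|\dot\vartheta|\le C\rho,\quad|\dot\xi|\le C|\xi|,\quad\frac{|\xi(t)|}{\rho(t)}\le C\frac{|\xi(0)|}{\rho(0)}.\tag{5}$$

*They are therefore trapped, with limiting product $W^\circ$. The same holds for linearly interpolated gradient descent with any sufficiently small step size.*

Appendix A proves these four statements.

## 4. Non-convergence Results for Multi-layer Linear Models

### 4.1. Classification of Architectures

**Theorem 1.** *Let $n,m\ge2$ and $h\ge\min\{n,m\}$.*

1. *If $L=2$ and $h\ge n+m-1$, then from almost every initialization, gradient flow minimizes every $f$ satisfying Assumption 1 exponentially fast.*
2. *Otherwise, there are an $f$ satisfying Assumption 1 and a nonempty open set of initializations that are trapped, under gradient flow and under gradient descent with every sufficiently small constant step size. The loss is $C^\infty$ outside one line.*

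Part 1 is essentially due to Min et al. (2021; 2023). For part 2, we find a saddle to which Lemma 2 applies (Appendix B).

**Implication on certificates**: In case 2, every nondegenerate Gaussian initialization fails with positive probability. Hence no rate bound valid under Assumption 1 can be positive almost surely for all $f$, whether or not it is based on imbalance.

### 4.2. Failure with High Probability

The open set in Theorem 1 may be tiny. The next result shows that failure can also be the typical outcome.

**Theorem 2.** *Let $L\ge2$ and $2\le m=h<n$. Let the initialization have a law $\mathbb P$ with a density, and let $\varepsilon>0$. There are an $f$ satisfying Assumption 1 and a compact set $\mathcal K$ with*

$$\mathbb P(\mathcal K)\ge\mathbb P(D_l\succ0\text{ for all }l)-\varepsilon$$

*such that all points of $\mathcal K$ are trapped, with a common limiting product. This holds under gradient flow and under gradient descent with every sufficiently small constant step size.*

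*Proof Sketch.* We add two convex penalties to (4), acting on separate time scales. The first aligns the column space of $W_1$ with a known subspace. The second makes $\xi$ much smaller than $\rho$. Both then vanish, and Lemma 3 handles the remaining randomness. See Appendix C. □

**Gaussian initialization**: Let $L=2$ and $n>9m$, with i.i.d. centered Gaussian weights of any variance. The singular value bounds of Davidson & Szarek (2001, Theorem II.13) give

$$\mathbb P(D_1\succ0)\ge\mathbb P\big(\sigma_{\min}(W_1)>\|W_2\|\big)\ge1-2e^{-(\sqrt n-3\sqrt m)^2/8}.$$

At any depth, take independent centered Gaussian layers with standard deviations $\sigma_l$. All imbalances are then positive definite with probability tending to one as $\max_l\sigma_{l+1}/\sigma_l\to0$.

**Effect of one input coordinate**: When $n=h=m$, positive definite imbalances guarantee exponential convergence for every admissible loss. When $n=h+1$, one admissible loss defeats nearly all such initializations.

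Theorem 2 also limits what can be proved for analytic losses.

**Corollary 1.** *For the set $\mathcal K$ of Theorem 2, there are $K,\mu,c,C>0$ with the following property. For every $T$, some real-analytic $f$ satisfying Assumption 1 with these $K,\mu$ has*

$$c\le\mathcal L(\theta(t))-\min f\le C$$

*along gradient flow, for all $t\le T$ and all initializations in $\mathcal K$.*

### 4.3. Losses Close to the Square Loss

The loss (4) is not $C^2$, and it may be ill-conditioned. For deep square networks, neither feature is needed.

**Theorem 3.** *Let $L\ge3$, $n=m=h=d\ge L+2$ and $\varepsilon>0$. Put $P=\operatorname{diag}(1,\dots,1,0)$. There is a $C^{L-1}$ loss $f$ such that:*

1. *$f(W)-\frac12|W-I|^2$ has $C^{L-1}$ norm below $\varepsilon$ and vanishes for $|W-P|\ge\varepsilon$;*
2. *under gradient flow, a nonempty open set of initializations is trapped, with limiting product $P$.*

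For small $\varepsilon$, Assumption 1 holds with $K/\mu$ close to one. Thus no finite order of smoothness, even with near-perfect conditioning, ensures almost-sure global convergence at all depths.

*Proof Sketch.* At a factorization of $P$ in which every layer is singular, the escape is governed by the degree-$L$ monomial $\prod_l\det W_l$. The controller therefore also needs only degree $L$. See Appendix D. □

**Comparison with prior work**: Davis & Drusvyatskiy (2022) give a planar function with Lipschitz gradient whose saddle attracts an open set. Schaeffer & McCalla (2020) obtain such attraction from a step size that makes the iteration singular. Bolte & Pauwels (2022) construct smooth convex functions on which several algorithms behave pathologically. In our examples the loss is strongly convex, all non-convexity comes from the factorization, and the failure occurs in continuous time.

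## 5. Conclusion and Discussion

For general smooth strongly convex losses, a benign landscape and a random initialization do not replace a convergence certificate. The obstruction is an oscillation of the curvature along the trajectory, which a classification of critical points cannot detect.

We do not treat scalar outputs. We do not know whether a $C^\infty$ strongly convex loss can trap an open set under gradient flow, or whether high-probability failure extends to all the architectures in case 2 of Theorem 1.

## A. Proofs in Section 3

Suppose that all transition matrices of a schedule have norm below one on a compact family of pairs. By compactness, this persists after slightly enlarging $\mathcal I$ and mollifying the periodic repetition of the schedule. The result is a stabilizing gain, so it suffices to construct such schedules. We may always restrict $J$ to some of its outputs, or replace its target space by its range, and extend the gain by zero.

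### A.1. Proof of Lemma 1

Let $\Pi$ be the projection onto $y^\perp$. The kernel of $J^T\Pi J$ is the range of $P_y$. For $z>\|H\|$, block inversion gives

$$(zI+H+\epsilon^{-1}J^T\Pi J)^{-1}\to P_y(zI+P_yHP_y)^{-1}P_y\qquad(\epsilon\to0).$$

The continuous functional calculus gives item 3. Letting $\tau\to0$ afterwards gives $P_y$, and the same argument with $\Pi=I$ gives $P_0$.

Since $k\ge2$, a smooth path joins $y$ to $y'$ in $\mathbb R^k\setminus\{0\}$. Sample it at equally spaced parameters to obtain $y^0,\dots,y^N$. Then

$$P_{y^N}\cdots P_{y^0}=P_0+v(y')v(y)^T\prod_{j<N}\langle v(y^j),v(y^{j+1})\rangle.$$

Each factor is $1-O(N^{-2})$, which proves item 2. All the limits are uniform on compact families. □

### A.2. Proof of Lemma 2

Work at unit speed, and assume $\mathcal N\ne0$, since otherwise $P_0=0$ suffices. Let $\mathcal S$ be the closed semigroup of linear maps of $(x,a)$ generated by the reset, the sign change of $a$, and the flows (3). By Lemma 1, it suffices to show that $0\in\mathcal S$.

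For this, it suffices that every vector is annihilated by some element of $\mathcal S$. Indeed, the rank of any nonzero element can then be reduced by annihilating a vector in its image.

**Vectors with $|x|\le c|a|$ can be annihilated.** By the Lie–Trotter formula, $\mathcal S$ contains the transition matrices of continuously varying convex combinations of the generators (3). Take an orthonormal basis $v_1,\dots,v_k$ of $\mathcal N^\perp$, and give $\pm v_i$ the weight $(1\pm u_i)/(2k)$, where $|u_i|\le1$. This yields

$$\dot x=-H_{\mathcal N}x-a\,\mathsf Bu,\qquad\dot a=-(\mathsf Bu)^Tx-\bar\eta a,\tag{6}$$

where $\mathsf Bu=k^{-1}\sum_iu_i\kappa_{v_i}$ and $\bar\eta$ is constant.

An eigenvector of $H_{\mathcal N}$ in $\ker\mathsf B^T$ would be an eigenvector of $H$. Hence $(H_{\mathcal N},\mathsf B)$ is controllable by the Hautus test (Sontag, 1998).

Normalize $a(0)=1$. Choose a continuous input $\tilde u=O(|x(0)|)$ that steers $\dot x=-H_{\mathcal N}x-\mathsf B\tilde u$ to zero at time one. For small $x(0)$, the solution of $\dot a=-(\mathsf B\tilde u)^Tx/a-\bar\eta a$ stays near $e^{-\bar\eta t}$. Thus $u=\tilde u/a$ is admissible in (6), and a final reset annihilates the vector.

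**Every nonzero vector can reach this cone.** If $a=0$, controllability shows that $\mathsf B^Te^{-tH_{\mathcal N}}x\ne0$ for some $t\ge0$. Run (6) with $u=0$ until that time. A short further step then makes $a\ne0$.

In case 1, let $v$ minimize $\eta_v$ and average the generators for $v$ and $-v$. The equations decouple, and $|x|/|a|\to0$.

In case 2, $\lambda_{\min}(H_{\mathcal N})>-1$, because $\mathcal N$ contains no eigenvector of $H$. If $\min_v\eta_v=-1$, case 1 applies. Otherwise write $\min_v\eta_v=-\cos2\gamma$ with $0<\gamma<\pi/4$, and let $v$ attain the minimum. Since $H^2=I$, the plane spanned by $v$ and $\kappa_v$ is invariant. Let $x_1$ be the coordinate of $x$ along $\kappa_v$. On this plane, (3) reads

$$\frac d{dt}\begin{bmatrix}a\\x_1\end{bmatrix}=\begin{bmatrix}\cos2\gamma&-\sin2\gamma\\-\sin2\gamma&-\cos2\gamma\end{bmatrix}\begin{bmatrix}a\\x_1\end{bmatrix}.$$

The vector $e=(\cos\gamma,-\sin\gamma)$ grows at rate one, and all other modes grow more slowly. After changing the sign of $a$ if necessary, our vector has a nonzero $e$-component. Its direction then tends to $\pm e$.

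A sign change turns this direction into $(\cos\gamma,\sin\gamma)$, up to an overall sign. That vector has positive inner product with $e$, so under the flow its direction tends to $e$. On the way, it crosses $x_1=0$. By continuity, our vector enters the cone $|x|<c|a|$. □

### A.3. Proof of Lemma 3

Let $A_0$ be the top block of $A$, and put $b=MBe_1$. Then $A_0b$ is a positive multiple of $e_1$. Use only the outputs $J\xi=(b^Tp,A_0Mq)$. For these, $\mathcal N=\{(p,0):p\perp b\}$ and $H_{\mathcal N}=0$. The vector $v(y_0,y')$ is a positive multiple of $(y_0b/|b|^2,\,M^{-1}A_0^{-1}y')$. Two kinds of direction are useful.

- For $y=(0,e_j)$ with $2\le j\le m$, we have $\eta_v=0$. The vector $\kappa_j:=\kappa_v$ is a positive multiple of the projection of $A_0^{-1}e_j$ onto $b^\perp$. These vectors form a basis of $\mathcal N$.
- For $y=(-1,e_1)$, we have $\kappa_v=0$ and $\eta_v<0$.

Consider the following cycle. Reset, run $(0,e_j)$ for duration $\tau$, run $(-1,e_1)$ for duration $T$, run $(0,-e_j)$ for duration $\tau$, and reset. By (3), the cycle fixes the part of $x$ orthogonal to $\kappa_j$. It multiplies the remaining component by

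$$\varphi=\cosh s_1\cosh s_2-\Lambda\sinh s_1\sinh s_2.$$

Here $s_1,s_2$ are $|\kappa_j|$ times the elapsed times of the two short runs, and $\Lambda$ is the amplification during the middle run.

Choose $T$ so that $\Lambda\ge1+\max\mathcal I/\min\mathcal I$ throughout the family. Then $\varphi\le1-s_1s_2+O(\tau^4)$, so $0<\varphi<1$ for small $\tau$. Each cycle strictly shortens $x$ unless $x\perp\kappa_j$, in which case it fixes $x$. The composition of the cycles for $j=2,\dots,m$ therefore has norm below one. Compactness and Lemma 1 finish the proof. □

### A.4. Proof of Proposition 1

Take $C_0,\beta$ from Definition 2. Choose $\omega$ so that $\omega\max\mathcal I<\beta/2$ and $\omega\|J\|^2<\beta/(4C_0)$ on $\Theta$.

**Convexity.** The last term of (4) is smooth outside the line $\{\rho=0,y=0\}$, and is supported where $|y|\le\delta\rho$. Each derivative in $X$ contributes a factor $O(1/\rho)$. A term in which $j\in\{1,2\}$ derivatives in $y$ fall on the cutoff contains a factor $O(|y|^{-j}/|\log\delta|)$. The Hessian of this last term therefore equals $\chi\Gamma\succeq0$ in the $y$-block, plus an error $O(\delta+1/|\log\delta|)$.

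For small $\delta$, this gives $\mu I\preceq\nabla^2f\preceq KI$ off the line, for some $\mu,K>0$. The gradient extends continuously to the line. Integrating along segments that miss the line, and passing to the limit for the others, proves Assumption 1.

**Dynamics.** Put $\phi=-\omega^{-1}\log\rho$. Near $\Theta$, in the region $|y|<\delta^2\rho$, the cutoff equals one and

$$\begin{aligned}\dot\xi&=-\big[(1+\omega w)H(\vartheta)+J(\vartheta)^T(\omega I+\Gamma(\phi))J(\vartheta)\big]\xi,\\ \dot\vartheta&=-\omega\rho\nabla\rho+O(|\xi|^2/\rho),\\ \dot\phi&=|\nabla\rho|^2+O(|\xi|^2/\rho^2).\end{aligned}\tag{7}$$

The number $|\nabla\rho|^2$ is a Rayleigh quotient of $Q^{1/2}\mathcal T'Q^{1/2}$.

Suppose that, up to some time, $\vartheta$ stays close to a point $\vartheta_0\in\Theta$ and $|\xi|/\rho$ stays small. Then $\dot\phi\in\mathcal I$, and the matrix in the first equation is within $\beta/(2C_0)$ of the matrix in (2) at $\vartheta_0$. Variation of constants and Grönwall's inequality give

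$$|\xi(t)|\le C_0e^{-\beta t/2}|\xi(0)|,\qquad\text{while}\qquad\rho(t)\ge e^{-\beta t/2}\rho(0).$$

Hence (5) holds up to that time, and $\vartheta$ moves by only $O(\rho(0))$. For small $\delta'$, the two suppositions can therefore never fail. The set $\mathcal O$ is nonempty because $\mathcal T'\succ0$ makes $\vartheta\mapsto X$ a submersion.

During a gradient step of size $\epsilon$, the vector $\xi$ changes by $O(\epsilon|\xi|)$ and $\vartheta$ by $O(\epsilon\rho)$. So $\phi$ and $\nabla\rho$ change by $O(\epsilon)$. The interpolated iterates satisfy (7) with additional errors $O(\epsilon|\xi|)$, $O(\epsilon\rho)$ and $O(\epsilon)$, and the same argument applies. □

## B. Proof of Theorem 1

**Part 1.** The matrix $D_1$ has at most $n$ positive and at most $m$ negative eigenvalues. Its rank is $\min\{h,n+m\}$ for suitable weights, and hence for almost all weights. If this rank is at least $n+m-1$, one of the two counts is attained. Then (1) holds.

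**Part 2.** We choose $\vartheta_0$ with $M$ invertible and $A,B$ of full rank. Since $h\ge\min\{n,m\}$, either $AM$ has full row rank or $MB$ has full column rank. Thus $\mathcal T'\succ0$. Once Lemma 2 applies, Proposition 1 with $\Theta=\{\vartheta_0\}$ and $Q=\mathcal T'(\vartheta_0)^{-1}$ completes the proof.

*Case $L=2$ and $h\le n+m-2$.* For generic $A,B$, we have $AB\ne0$, and the rows of $A$ together with the columns of $B$ span $\mathbb R^h$. Here $H^2=I$, with eigenvectors $(p,\pm p)$. The spanning property shows that none lies in $\mathcal N$. Since $AB\ne0$, there are $p$ in the column space of $B$ and $q$ in the row space of $A$ with $p^Tq<0$. So case 2 of Lemma 2 applies.

*Case $L\ge3$.* Take $M=\operatorname{diag}(\sigma_1,\dots,\sigma_h)$ with $\sigma_1>\dots>\sigma_h>0$. Let $e$ be a unit vector near $e_1$ with no zero entry. Choose the first row of $AM$ and the first column of $MB$ equal to $e$, and use only the outputs $(e^Tp,e^Tq)$.

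The eigenvalues of $H$ are simple, and its eigenvectors $(e_i,\pm e_i)$ lie outside $\mathcal N$. As $e\to e_1$, we have $\min_v\eta_v\to-\sigma_1$ and $\lambda_{\min}(H_{\mathcal N})\to-\sigma_2$. So case 1 of Lemma 2 applies. □

## C. Proofs for Section 4.2

### C.1. Auxiliary Facts

For a loss $g$, we write $G(\theta)=g(W)$, and similarly with subscripts. Let $\psi_a(x)=[x-a]_+^2$ for $x\le2a$, continued affinely as a $C^1$ function. If $g\ge0$ is convex with Lipschitz gradient, then so is $\psi_a(g)$, because $|\nabla g|^2\le Cg$.

**Lemma 4.** *Let $f$ and $g\ge0$ have Lipschitz gradients. Suppose that every $g$-trajectory from a compact set starts above the level $G=a>0$ and reaches it at a point where $\langle\nabla G,\nabla F\rangle>0$. Suppose also that the $f$-trajectory from that point stays in $\{G<a\}$ for $t>0$. As $k\to\infty$, the trajectories of $f+k\psi_a(g)$ converge to these two-part paths, up to a change of time. The convergence is uniform on the compact set and on bounded time intervals of the second part.*

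*Proof.* Where $G\ge a+\epsilon$, the vector field divided by $k\psi_a'(G)$ tends locally uniformly to $-\nabla G$. Near the hitting points, every nonnegative combination of the two fields satisfies $|\dot\theta|\le-C\dot G$. Crossing the layer $a\le G\le a+\epsilon$ therefore moves $\theta$ by $O(\epsilon)$. Below the level, the added term vanishes. Continuous dependence on initial conditions finishes the proof. □

Start with a compact set $\mathcal K\subset\{D_l\succ0\text{ for all }l\}$ carrying nearly all the probability of that event. To *discard* means to replace $\mathcal K$ by a compact subset, losing arbitrarily little probability. We do this finitely often.

Let $\mathcal Z$ be the closed set of weights whose imbalances occur in the original $\mathcal K$. It is invariant under all the flows below. Split $W_1$ into its top $m$ rows $A_0$ and its remaining rows $R$. Put

$$g_b(W)=\tfrac12\sum_{i>m}\sum_jW_{ij}^2,\qquad\text{so that}\qquad G_b=\tfrac12|RMW_L|^2.$$

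Three facts hold on $\mathcal Z$.

**(F1)** We have $W_l^TW_l\succeq cI$ for $l<L$. Hence $M$ is invertible, $\sigma_{\min}(W_1M)\ge c$, and $|We_m|\ge c|q|$.

**(F2)** The differences $|W_l|^2-|W_1|^2$ are bounded. Repeated substitution of the imbalance equations gives $WW^T=(W_1W_1^T)^L+O(1+|W_1|^{2L-2})$. Hence bounded products have bounded weights.

**(F3)** Let $g$ be convex and invariant under negating the bottom $n-m$ rows of $W$. Then $|R|$ is nonincreasing along its flow, because $\frac d{dt}|R|^2$ is $-2$ times the inner product of the bottom blocks of $\nabla g$ and $W$. On $\{R=0\}$, the bottom block of $\nabla g$ vanishes, so (F1) gives $|\nabla G|\ge c|\nabla g|$.

### C.2. Proof of Theorem 2

**Step 1: aligning the first layer.** Let $\varsigma$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\varsigma''(x)=\min\{[x]_+,1\}$. Put

$$\bar g(W)=\tfrac12\sum_{i\ne j}W_{ij}^2+\sum_{i\le m}\varsigma(1-W_{ii}).$$

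Along its flow, the off-diagonal entries of $W$ stay bounded. The squared length of row $i$ of $W_1$ has derivative $-2\langle e_i^T\nabla\bar g,e_i^TW\rangle$. This is positive only if $i\le m$ and $0<W_{ii}<1$, in which case row $i$ of $W$ is bounded.

On the other hand, $e_i^T(W_1W_1^T)^Le_i\ge|e_i^TW_1|^{2L}$. By (F2), if the longest row of $W_1$ is long, then so is the same row of $W$. That row of $W_1$ therefore cannot grow, and trajectories are bounded. They converge because $\bar G$ is semialgebraic (Kurdyka, 1998).

Consider a critical point in $\mathcal Z$ with $E=\nabla\bar g\ne0$. Since $E(MW_L)^T=0$, there is $p'\ne0$ with $p'^TMW_L=0$. Choose $u,v$ with $u^TEv\ne0$, and perturb $W_1$ by $t\,up'^T$ and $W_L$ by $t\,q'v^T$. The coefficient of $t^2$ in the loss is

$$(u^TEv)(p'^TMq')+O(|q'|^2),$$

which is negative for a suitable small $q'$. So the point is a strict saddle. For a $C^2$ objective, the initializations whose flow converges to a strict saddle form a null set (Bah et al., 2022, Theorem 28). Thus almost every trajectory from $\mathcal K$ converges to a zero of $\bar G$. At such a zero, $MW_L$ is invertible and $R=0$.

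Using Egorov's theorem, discard so that $\bar G>0$ on $\mathcal K$, the convergence is uniform, and the limits lie in a compact set $\Omega$ of zeros. Now tilt the loss:

$$g_0=\tfrac12\sum_{i\ne j}W_{ij}^2+\sum_{i<m}\varsigma(1-W_{ii})+\varsigma(1-W_{mm}-\tau W_{11})+\big[|W|-3/\tau\big]_+^2.$$

This function is convex and coercive, and $\nabla g_0\to\nabla\bar g$ locally uniformly as $\tau\to0$. For small $\tau$, it vanishes at the $n\times m$ diagonal matrices

$$W^{(s)}=\operatorname{diag}(s,1,\dots,1,0),\qquad1/\tau\le s\le2/\tau.$$

There is a compact neighborhood $U$ of $\Omega$ on which $MW_L$ is invertible and, for all small $\tau$,

$$\langle\nabla G_0,\nabla G_b\rangle\ge0.\tag{8}$$

Indeed, near $\Omega$ the function $G_0-G_b$ is independent of $R$ and has a small gradient. Also $|\nabla_RG_b|^2\ge c|R|^2$, while the other derivatives of $G_b$ are $O(|R|^2)$.

Choose $c_0>0$ small, and then $\tau$ small. Every $g_0$-trajectory from $\mathcal K$ then starts above the level $G_0=c_0$ and reaches it. The hitting points form a compact set $\mathcal K'$, as close to $\Omega$ as we wish.

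**Step 2: approaching the saddle.** Let $W^\circ$ be one of the matrices $W^{(s)}$, and put

$$g=k\psi_{c_0/2}(g_0)+\tfrac12|We_m|^2,\qquad g_1=g+\tfrac\alpha2|W-W^\circ|^2+\nu g_b.$$

We choose $k$, $W^\circ$, $\alpha\in(0,1]$ and $\nu$, in this order.

*(a) Trajectories stay below the level $c_0$.* The set $\mathcal B=\mathcal Z\cap\{G_0\le c_0\}$ is compact. On the compact set $\mathcal B\cap\{G_0=c_0\}\cap(U\cup\{R=0\})$, we have $\nabla G_0\ne0$. This follows from the convexity of $g_0$, together with the invertibility of $MW_L$ or (F3). Fix $k$ so that

$$\langle\nabla G_0,\nabla(G_1-\nu G_b)\rangle\ge1$$

on that set, for all $\alpha\in[0,1]$ and all candidates $W^\circ$.

Follow the $g_1$-flow from $\mathcal K'$ while it remains in $\mathcal B$. In $U$, we have $\frac d{dt}|R|\le-c\nu|R|$ and $|\nabla G_b|\le C|R|$. So the $\nu$-term moves the weights by at most $C|R(0)|$ there. The other terms are bounded. With $\mathcal K'$ close enough to $\Omega$, the trajectory stays in $U$ for a time $t_0>0$ independent of $\nu$. By (F3),

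$$|R(t)|\le Ce^{-c\nu}\qquad(t\ge t_0).\tag{9}$$

For large $\nu$, it follows that $\dot G_0<0$ whenever $G_0=c_0$. Inside $U$ we use (8), and outside $U$ we use (9) and compactness. Hence $G_0<c_0$ for all $t>0$. The same argument applies to trajectories starting in $\mathcal B\cap\{R=0\}$.

*(b) The limit $\nu\to\infty$.* On $[0,T/\nu]$, the trajectory follows the $g_b$-flow, with an error tending to zero. On the rest of any bounded time interval, the $\nu$-term has integral $O(e^{-cT})+o(1)$. So the trajectory converges to the flow of $g+\frac\alpha2|W-W^\circ|^2$ on $\mathcal B\cap\{R=0\}$, started at the endpoint of the $g_b$-trajectory. The convergence is uniform on $\mathcal K'$ and on compact subsets of $t>0$. We call the limit the *reduced flow*.

*(c) The reduced flow.* On $\mathcal B$, we have $\operatorname{dist}(W,\{g=0\})\le C\sqrt{g(W)}$. To see this, set the last column of $W$ to zero, which leaves $g_0\le c_0/2+C\sqrt g$. Then move a fraction $O(\sqrt g)$ of the way to $W^{(s)}$, where $g_0=0$.

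Convexity now gives $|\nabla g|\ge c\sqrt g$. By (F3) and $|\nabla G|\le C\sqrt G$, the reduced flow satisfies

$$\tfrac d{dt}\sqrt G\le-c\sqrt G+C\alpha.\tag{10}$$

For $\alpha=0$, it converges at a uniform exponential rate. Its limiting product $W^\infty$ does not depend on $W^\circ$. Choose $W^\circ=W^{(s)}$ that is not an atom of the law of $W^\infty$. Discard so that $|W^\infty-W^\circ|>4r$ for some $r>0$. Take $r$ so small that, in the ball $|W-W^\circ|\le4r$, we have $g_0<c_0/2$ and $X$ has full column rank. Put $\rho=|X-X^\circ|$.

Let $\epsilon_1>0$ be small compared with $r$. At some fixed time, $\sqrt G<\epsilon_1$ and $\rho>3r$, first for $\alpha=0$ and then for all small $\alpha$. By (10), $\sqrt G\le\epsilon_1$ from then on. For $\alpha>0$, strong convexity and (F3) give $W\to W^\circ$ uniformly. So, within a bounded time, the reduced flow reaches $\rho=r$ with $|q|\le C\epsilon_1$.

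*(d) The final approach.* By (b), for large $\nu$ the true trajectory reaches nearly the same point. Restart time there. Inside the ball, (F1) gives

$$\tfrac d{dt}|q|\le-c|q|,\qquad\dot\rho=-\alpha|\nabla\rho|^2\rho+O(|q|^2+\nu|R|),\qquad c\le|\nabla\rho|^2\le C.$$

Take $\epsilon_1$ and $\alpha$ small, and use (9). For $t\le\sqrt\nu$, we obtain

$$\tfrac r2e^{-C\alpha t}\le\rho\le2re^{-c\alpha t},\qquad|q|=O(\rho^2).$$

Hence $G_1$ reaches the level $c_1=\nu^{-2}$ in time $O(\log\nu)$. Since $p$ is a row of $R$, the hitting point satisfies

$$\rho\asymp\nu^{-1},\qquad|\xi|=O(\nu^{-2}),\qquad|R|\le Ce^{-c\nu}.\tag{11}$$

**Step 3: the trap.** Let $\Theta$ consist of the $\vartheta$ for which $(\vartheta,\xi=0)$ lies in $\mathcal Z$, has $R=0$, and has product $W^\circ$. It is compact by (F2) and satisfies the hypotheses of Lemma 3 by (F1). On $\Theta$ we have $\mathcal T'\succ0$, because $X^\circ$ has full column rank. Proposition 1, with $Q=I$ and a large enough $\mathcal I$, gives a loss $f_2$ and a set $\mathcal O$. Neither depends on $\nu$.

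For large $\nu$, compactness of $\mathcal B$ shows that the points (11) lie in $\mathcal O$. By (5), their $f_2$-trajectories stay in $\mathcal O$ and in the ball, with $|\xi|=O(\nu^{-2})$.

Let $R'$ consist of the rows of $R$ other than $p$. The loss $f_2$ is convex and even in the corresponding rows of $W$. So $|R'|$ is nonincreasing and $\dot R'=O(|R'|)$. Consequently $G_1-\frac\alpha2\rho^2$ and its time derivative are both $O(\nu^{-3})$. Since $\dot\rho\le-c\rho$, we get $\dot G_1<0$ whenever $G_1\ge c_1/2$. Fix a large $\nu$.

**Step 4: gluing.** Define

$$f_1=f_2+k_1\psi_{c_1}(g_1),\qquad f=f_1+k_0\psi_{c_0}(g_0).$$

Both satisfy Assumption 1. Let $\mathcal O'\subset\mathcal O$ be the open subset where $\rho$ is so small that, by (5), both added terms vanish along the whole future trajectory.

Apply Lemma 4 to $f_2$, $g_1$ and $\mathcal K'$. For large $k_1$, the $f_1$-trajectories from $\mathcal K'$ start with $\dot G_0<0$, remain in $\{G_0<c_0\}$, and enter $\mathcal O'$. Apply Lemma 4 again, to $f_1$, $g_0$ and $\mathcal K$. For large $k_0$, all $f$-trajectories from $\mathcal K$ enter $\mathcal O'$, and so they are trapped.

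Gradient descent approximates the flow on bounded time intervals. By compactness, it also enters $\mathcal O'$ for all small step sizes, and Proposition 1 applies. □

### C.3. Proof of Corollary 1

Convolve $f$ with a Gaussian of small variance. The result is analytic and has the same constants $K,\mu$. As the variance tends to zero, its values and gradients converge uniformly to those of $f$. Its trajectories therefore converge uniformly on $\mathcal K\times[0,T]$. Along the original trajectories, the gap is at least $f(W^\circ)-\min f>0$ and at most its maximum on $\mathcal K$. □

## D. Proof of Theorem 3

### D.1. Coordinates at a Degenerate Saddle

Put $\Sigma_0=\Sigma_L=I$ and $\Sigma_l=I+\frac12(e_le_d^T+e_de_l^T)$ for $0<l<L$. Let $\theta^\circ$ have the layers $W_l=\Sigma_{l-1}^{-1/2}P\Sigma_l^{1/2}$, whose product is $P$. Put $z_l=\det W_l$. Let $u$ list the entries of $W-P$ other than the $(d,d)$ entry. Then $(u,\det W)$ is a chart near $P$, and $\det W=z_1\cdots z_L$.

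The differentials of $(u,z)$ are independent at $\theta^\circ$. Indeed, the $dz_l$ are nonzero and involve different layers. Moreover, multiplying $W_1$ on the left and $W_L$ on the right moves $u$ in every direction while keeping $z=0$. Let $\mathsf C\succ0$ be the Gram matrix of these differentials.

The gradient of $z_l$ is a nonzero multiple of $\Sigma_{l-1}^{1/2}e_de_d^T\Sigma_l^{-1/2}$. For $l=1,\dots,L$, these directions change the product by nonzero multiples of

$$e_de_1^T,\quad e_1e_2^T,\quad\dots,\quad e_{L-2}e_{L-1}^T,\quad e_{L-1}e_d^T.$$

So $\mathsf C_{uz}$ is injective, and so is $(\mathsf C^{-1})_{uz}=-\mathsf C_{uu}^{-1}\mathsf C_{uz}(\mathsf C^{-1})_{zz}$.

On $\{\det W=0\}$, the square loss equals

$$\tfrac12+\tfrac12|X-I|^2+\tfrac12|y_1-y_2|^2+O(|u|^3).$$

On this hypersurface it is minimal along the $(d-1)$-dimensional manifold of orthogonal projections of rank $d-1$. The expansion shows that its Hessian transverse to that manifold is positive definite.

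Compose the square loss with a change of variables $u\mapsto u+\chi_0Tu$ that keeps $\det W$ fixed. Here $\chi_0$ is a bump function equal to one near $P$, and $T$ is a small matrix. Call the result $f_0$. This lets us move the tangent space of the minimizing manifold to any nearby subspace. Since $d-1\ge L$, we can arrange that $(\mathsf C^{-1})_{zu}$ is surjective on it.

Replace $u$ by coordinates $(b,a)$, with $a\in\mathbb R^{d-1}$, in which that manifold is $\{b=0\}$. Then

$$f_0=\tfrac12+\tfrac12b^T\Lambda(b,a)b-\det W\,\big(1+O(|W-P|)\big),\qquad\Lambda_0:=\Lambda(0,0)\succ0,\tag{12}$$

with smooth coefficients. Put $\zeta=(a,z)$, express $\mathsf C$ in the coordinates $(b,\zeta)$, and let $\mathsf M=(\mathsf C^{-1})_{\zeta\zeta}$. By construction, $\mathsf M_{za}$ is surjective. It has a nonzero kernel because $d-1>L$.

### D.2. Stabilizing a Ray

Let $\Phi(z)=-z_1\cdots z_L$ and $z^0=(1,\dots,1)$. The matrix $\nabla^2\Phi(z^0)=I-\mathbf 1\mathbf 1^T$ is invertible. Choose $a^0$ with

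$$\mathsf M_{za}a^0+\mathsf M_{zz}z^0=\nabla\Phi(z^0).$$

Add to $a^0$ a multiple of a nonzero vector $a'\in\ker\mathsf M_{za}$, so that $a'^T\mathsf M_{aa}a^0\ne0$. Then $a^0\ne0$ and

$$\gamma:=\mathsf M_{aa}a^0+\mathsf M_{az}z^0\notin\operatorname{range}\mathsf M_{az}.\tag{13}$$

Write $a=sa^0+y$, where $y$ now lies in a fixed complement of $a^0$. This complement has dimension $d-2\ge2$. Define

$$V_0(\zeta)=\Phi(z)+\frac{\gamma^Ta^0}{L}s^L+s^{L-1}\gamma^Ty.$$

This polynomial is homogeneous of degree $L$, and $\nabla V_0(\zeta^0)=\mathsf M\zeta^0$ at $\zeta^0=(a^0,z^0)$.

Use the inner product given by $\mathsf M$. The operator $H_0=\mathsf M^{-1}\nabla^2V_0(\zeta^0)$ is self-adjoint, and $H_0\zeta^0=(L-1)\zeta^0$. So it preserves $\mathcal V=(\zeta^0)^\perp$. Define $J\zeta=y$. This map vanishes at $\zeta^0$ and is surjective on $\mathcal V$.

We claim that no eigenvector of $H_0$ in $\mathcal V$ lies in $\ker J$. Such a vector would have the form $t\zeta^0+(0,z')$. If its eigenvalue is $\lambda$, then

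$$\big(0,\nabla^2\Phi(z^0)z'\big)=\lambda\mathsf M(0,z')+t(\lambda-L+1)\mathsf M\zeta^0.$$

By (13) and the injectivity of $\mathsf M_{az}$, the $a$-component forces $t(\lambda-L+1)=0$ and $\lambda z'=0$. The $z$-component then gives $z'=0$. The vector is thus parallel to $\zeta^0$, so it is zero. This proves the claim.

For large $k$, the operator $H=H_0-I-kJ^*J$ on $\mathcal V$ satisfies case 1 of Lemma 2. Indeed, increasing $k$ lowers every $\eta_v$ and does not change $H$ on $\ker J$. Let $\Gamma$ be the resulting gain. Near the ray $\mathbb R_+a^0$, put

$$g(a)=\frac{\gamma^Ta^0}{L}s^L+s^{L-1}\gamma^Ty+\tfrac12s^{L-2}\,y^T\big(\Gamma(-\log s)-kI\big)y.$$

Extend $g$ using a smooth cutoff that is homogeneous of degree zero and supported in a narrow cone around the ray. Then $|\nabla^jg(a)|\le C_j|a|^{L-j}$.

Multiply $g$ by a bump function of radius $r$ that equals one near $P$, and add it to $f_0$. The added term has $C^{L-1}$ norm $O(r)$. For a small support of $\chi_0$, and small $T$ and $r$, the resulting $f$ satisfies item 1. By (12), $\nabla f(P)\ne0$.

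### D.3. The Nonlinear Dynamics

Put $V=g+\Phi$. Below, $o(\cdot)$ refers to shrinking the neighborhood of $\theta^\circ$. By (12),

$$\partial_b\mathcal L=\Lambda_0b+o(|b|)+O(|\zeta|^L),\qquad\partial_\zeta\mathcal L=\nabla V(\zeta)+O(|b|^2)+o(|\zeta|^{L-1}).$$

The flow is $\frac d{dt}(b,\zeta)=-(\mathsf C+o(1))\,\partial\mathcal L$.

Let $\tilde\zeta=\zeta-\mathsf C_{\zeta b}\mathsf C_{bb}^{-1}b$. From now on, $s$ denotes the $s$-coordinate of $\tilde\zeta$, and $\hat\xi$ is the projection of $\tilde\zeta/s$ onto $\mathcal V$. Thus $\tilde\zeta/s=\zeta^0+O(|\hat\xi|)$. Put $|b|_0=(b^T\Lambda_0b)^{1/2}$, and consider the region

$$s>0,\qquad|\hat\xi|<\delta,\qquad|b|_0<C_1s^{L-1}.\tag{14}$$

The Schur complement of $\mathsf C_{bb}$ in $\mathsf C$ is $\mathsf M^{-1}$. Since $L\ge3$, in the region (14) we get

$$\dot{\tilde\zeta}=-\mathsf M^{-1}\nabla V(\tilde\zeta)+o(s^{L-1}).$$

Expand around the ray, and use $\phi=-\log s$ as the time variable for $\hat\xi$:

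$$\begin{aligned}\dot s&=-s^{L-1}\big(1+O(|\hat\xi|)+o(1)\big),\\ \frac{d\hat\xi}{d\phi}&=-(H+J^*\Gamma(\phi)J)\hat\xi+O(|\hat\xi|^2)+o(1),\\ \frac d{dt}|b|_0&\le-c|b|_0+Cs^{L-1}.\end{aligned}$$

The constants $c,C$ do not depend on $C_1$. Choose $C_1$ large and $\delta$ small, and then shrink the neighborhood.

If $|b|_0=C_1s^{L-1}$, then $\frac d{dt}|b|_0\le-s^{L-1}$, whereas $\frac d{dt}s^{L-1}=O(s^{2L-3})=o(s^{L-1})$. So the last inequality in (14) persists. Variation of constants gives

$$|\hat\xi|\le C|\hat\xi(0)|+C\delta^2+o(1).$$

So the second inequality also persists, provided $\hat\xi(0)$ is small. Finally, $|\dot\theta|\le Cs^{L-1}\le-C\dot s$, so the total length of the trajectory is $O(s(0))$.

Take any initialization near $\theta^\circ$ that satisfies (14), with $s$ and $\hat\xi$ small enough. These initializations form a nonempty open set, because $(b,\tilde\zeta)$ is a submersion. Their trajectories stay in the neighborhood and converge, with $s\to0$. Hence $(b,\zeta)\to0$ and $W\to P$. □
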